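\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On the breakdown of tests for normal correlations under composite likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite likelihood procedures, including the composite $\phi$-divergence tests of Mart\'{\i}n, Pardo and Zografos, depend on the law of an $m$-vector only through its margins of some order $k$. We study how much contamination any test functional of this kind can tolerate when it separates two centred normal laws with correlation matrices $\Sigma_0$ and $\Sigma_1$. If the eigenvalues are bounded away from zero, the best breakdown point for any fixed $k\ge2$ equals the factorization norm $\gamma_2(\Sigma_1-\Sigma_0)$, up to constants that do not depend on $m$. For stationary lattice fields on growing cubes, this norm tends to twice the total variation distance between the spectral measures. If the eigenvalues are also bounded above, an explicit norm gives the best breakdown point for every $k\ge2$, up to constants and a factor of at most $\sqrt{\log(e+m/k^2)}$. The order of this factor cannot be reduced when $k\ge\log m$. Under the same eigenvalue bounds, margins of order $\sqrt m$ are, up to a constant, as robust as the full distribution, and for $2\le k\le\sqrt m$ and small contamination $\eps$ the minimax bias of estimation from margins of order $k$ is of exact order $\eps m/k^2$.
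\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62F35, 62H15, 62M40, 41A17.

\section{Introduction}

Composite likelihood replaces a joint density that is hard to handle by a product of low-dimensional marginal or conditional densities. The general formulation is due to Lindsay (1988), and Varin, Reid and Firth (2011) review its applications. One of the most common is inference on the correlations of a large normal vector from its pairs. Because only a few margins enter the procedure, it remains consistent when the rest of the model is wrong, a property examined by Xu and Reid (2011). Mart\'{\i}n, Pardo and Zografos (2019) introduced tests based on $\phi$-divergences between composite densities and applied them to a normal correlation. They closed by proposing minimum divergence versions of composite likelihood as a route to robustness.

For procedures that use the full distribution, the limits of robustness are well understood. Two hypotheses can be separated as long as their contamination neighbourhoods are disjoint (Huber, 1965), and this is decided by the total variation distance. For well-conditioned centred normal laws, that distance is of the order of the Frobenius distance between the covariance matrices, truncated at one (Devroye, Mehrabian and Reddad, 2018). Related results are the bias bounds of Donoho and Liu (1988), the breakdown theory for tests of He, Simpson and Portnoy (1990), and the minimax rates of Chen, Gao and Ren (2018). In the composite setting, robust estimators built block by block have been proposed by Agostinelli and Yohai (2016) and by Ghosh, Agostinelli and Basu (2026). These papers study particular procedures. We know of no earlier result that determines how robustly \emph{any} procedure can learn normal correlations from low-order margins.

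This paper addresses that question for centred normal laws with unit variances. With a lower bound on the eigenvalues, we find the best breakdown point of pairwise procedures up to dimension-free constants. With an upper bound as well, we treat every order $k\ge2$, up to constants and a factor of at most $\sqrt{\log(e+m/k^2)}$. The answer differs from what either the blocks or the whole vector would suggest. In an $m$-dimensional version of the example of Mart\'{\i}n et al.\ (2019), every pairwise procedure loses a factor of order $m$ near independence. In another model, a pairwise test tolerates $13\%$ of contamination although the two hypotheses are almost identical on every set of $o(\sqrt m)$ coordinates.

Several of our tools come from the study of bounded polynomials and quantum algorithms. The duality between matching margins and bounded low-degree functions appears, on the Boolean cube, in Bogdanov et al.\ (2016). Aaronson et al.\ (2016) described bounded quadratic polynomials on the cube by Grothendieck's inequality. Raz and Tal (2022) controlled the effect of Gaussian correlations by second-order Fourier coefficients, and our logarithmic factor parallels an inequality of Talagrand (1996). The construction of our tests of order $k$ was suggested by the quadratic gains in quantum testing and mean estimation obtained by Belovs (2019) and by Kothari and O'Donnell (2023), although their results are not used in the proofs.

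Section \ref{S2} fixes the notation and expresses the best breakdown point as a distance. Section \ref{S3} deals with pairwise margins, Section \ref{S4} with margins of arbitrary order, and Section \ref{S5} with stationary fields. Two examples are given in Section \ref{S6} and conclusions in Section \ref{S7}. The longer proofs are collected in the Appendix.

\section{Composite likelihood and breakdown of tests}\label{S2}

Let $y_1,\dots,y_n$ be a random sample from a law $R$ on $\R^m$. For $S\subseteq\{1,\dots,m\}$, let $R_S$ be the margin of $R$ on $S$. A composite log-density has the form
\[
c\ell(\theta,y)=\sum_S w_S\,\ell_S(\theta,y_S),
\]
where $\ell_S$ is a marginal or conditional log-density that involves only the coordinates in $S$. Let $\widehat\theta_c$ and $\widetilde\theta_{rc}$ maximize $\sum_i c\ell(\theta,y_i)$ without and with the null restrictions. The statistic of Mart\'{\i}n et al.\ (2019) is $2nD_\phi(\widehat\theta_c,\widetilde\theta_{rc})/\phi''(1)$, where $D_\phi$ is the $\phi$-divergence between the two fitted composite densities. After division by $n$, it estimates the functional $T(R)$ obtained by maximizing $\int c\ell(\theta,y)\,dR(y)$ instead of the sample sum.

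We say that a functional $T$ has \emph{order} $k$ if $T(R)$ depends only on the margins $R_S$ with $|S|\le k$. It may take values in any set, with a conventional value where it is undefined. If all blocks have at most $k$ elements, the composite $\phi$-divergence and likelihood ratio functionals have order $k$. So does any estimator that minimizes a sum of blockwise divergences, while sandwich corrections have order $2k$. Criteria that raise the whole composite density to a power, as in Castilla et al.\ (2021), use all coordinates jointly and are in general not of low order.

The contamination neighbourhood of a law $P$ is
\[
\U_\eps(P)=\{(1-\eps)P+\eps Q:\ Q\text{ is a law on }\R^m\}.
\]
For testing $P_0$ against $P_1$, we say that $T$ \emph{breaks down} at $\eps$ if it takes a common value on $\U_\eps(P_0)$ and $\U_\eps(P_1)$. Let $\eps_k^*$ be the supremum of the $\eps$ at which some functional of order $k$ does not break down, with $\sup\emptyset=0$.

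Let $\V_k$ be the space of sums of bounded Borel functions that each depend on at most $k$ coordinates. Writing $Pf=\int f\,dP$, put
\[
d_k=d_k(P_0,P_1)=\sup\{P_1f-P_0f:\ f\in\V_k,\ 0\le f\le1\}.
\]
For $k\ge m$ this is the total variation distance $\TV(P_0,P_1)$.

\begin{lemma}\label{Ldual}
If $P_0$ and $P_1$ have Lebesgue densities, then $\eps_k^*=d_k/(1+d_k)$. More precisely:
\begin{enumerate}
\item[(a)] If $\eps/(1-\eps)>d_k$, some $R_0\in\U_\eps(P_0)$ and $R_1\in\U_\eps(P_1)$ have the same margins of order $k$.
\item[(b)] If $\eps/(1-\eps)<d_k$, there is $f\in\V_k$ with $0\le f\le 1$ and $\eta=(1-\eps)(P_1f-P_0f)-\eps>0$. For any such $f$, a test based on $n^{-1}\sum_if(y_i)$ has both error probabilities at most $e^{-n\eta^2/2}$, uniformly over the two neighbourhoods.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{A1}. For composite hypotheses the threshold is the infimum of $\eps_k^*$ over pairs of null and alternative laws, since $T(R)$ may be the list of all margins of order $k$.

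From now on $m\ge2$ and
\[
P_0=\mathcal N(0,\Sigma_0),\qquad P_1=\mathcal N(0,\Sigma_1),\qquad \Delta=\Sigma_1-\Sigma_0,
\]
where $\Sigma_0$ and $\Sigma_1$ are nonsingular correlation matrices. In particular, $\Delta$ has zero diagonal.

\begin{remark}
With normal components, the composite $\phi$-divergence functionals break down at every $\eps>0$, whatever $\phi$ and the weights. They depend only on the first two moments of $R$, and these agree under the contaminations $Q_0=\mathcal N(0,\frac{1-\eps}{\eps}\Sigma_1)$ and $Q_1=\mathcal N(0,\frac{1-\eps}{\eps}\Sigma_0)$. Thus $\eps_k^*$ is the whole improvement in breakdown point that is available without using larger margins.
\end{remark}

For $m\times m$ matrices, let $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, let $A\circ B$ be the entrywise product, and let $A_j$ be the $j$th row of $A$. Besides the Frobenius and operator norms, we use
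\[
\|A\|_{2,1}=\sum_j\|A_j\|_2,\qquad \|A\|_{\infty\to1}=\max_{a,b\in[-1,1]^m}|a^TAb|,
\]
and the factorization norm
\[
\gamma_2(B)=\min\Big\{\max_i\|u_i\|\,\max_j\|v_j\|:\ B_{ij}=\langle u_i,v_j\rangle\text{ in a real Hilbert space}\Big\}.
\]
The last norm can be computed by semidefinite programming. It bounds the entries of $B$, equals one for correlation matrices, and satisfies $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$.

We need Grothendieck's theorem in two forms (see Pisier, 2012), with the real Grothendieck constant bounded by $2$. First, for real $A$ and $B$,
\begin{equation}\label{G1}
|\langle A,B\rangle|\le2\|A\|_{\infty\to1}\,\gamma_2(B).
\end{equation}
Second, for every real $A$ there are probability vectors $p$ and $q$ such that
\begin{equation}\label{G2}
|x^TAy|\le2\|A\|_{\infty\to1}\Big(\sum_jp_jx_j^2\Big)^{1/2}\Big(\sum_jq_jy_j^2\Big)^{1/2}\qquad(x,y\in\R^m).
\end{equation}
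We also use Bernstein's inequality: $|g'(0)|\le d\sup|g|$ for a trigonometric polynomial of degree $d$, and likewise for an algebraic polynomial of degree $d$ with the supremum taken over $[-1,1]$.

\section{Hypothesis testing: Pairwise margins}\label{S3}

Put $\Sigma_s=\Sigma_0+s\Delta$ and $P_s=\mathcal N(0,\Sigma_s)$ for $0\le s\le1$. For a bounded Borel function $f$, let $H_s(f)$ be the Hessian at $x=0$ of $x\mapsto Ef(x+Y)$, where $Y\sim P_s$. The heat equation for the normal density gives
\begin{equation}\label{heat}
\frac{d}{ds}P_sf=\frac12\langle\Delta,H_s(f)\rangle .
\end{equation}
The next lemma restricts the matrices $H_s(f)$ that functions of order $k$ can produce. Let
\[
L=L(k,m)=\min\Big\{k,\ \sqrt{\log(e+m/k^2)}\Big\}.
\]

\begin{lemma}\label{Lhess}
Suppose that the eigenvalues of $\Sigma_0$ and $\Sigma_1$ are at least $\lambda>0$. If $f\in\V_k$, $|f|\le1$ and $H=H_s(f)$, then
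\begin{equation}\label{hess}
\|H\|_F\le\frac2\lambda,\qquad \|H\|_{2,1}\le\frac{5kL}{\lambda},\qquad \|H\|_{\infty\to1}\le\frac{2k^2}{\lambda}.
\end{equation}
If $f$ also has a bounded continuous gradient, then, with $Y\sim P_s$,
\begin{equation}\label{rows}
\|H\|_{2,1}\le\sqrt{2/\lambda}\,\sum_j\big(E[\partial_jf(Y)^2]\big)^{1/2}.
\end{equation}
\end{lemma}

The proof is in Section \ref{A2}. For pairs, only the last bound in (\ref{hess}) is needed.

\begin{theorem}\label{Tpair}
If the eigenvalues of the correlation matrices $\Sigma_0$ and $\Sigma_1$ are at least $\lambda>0$, then for every $k\ge2$,
\[
\frac18\,\gamma_2(\Delta)\ \le\ d_2\ \le\ d_k\ \le\ \frac{k^2}{\lambda}\,\gamma_2(\Delta).
\]
\end{theorem}

\begin{proof}
Let $f\in\V_k$ with $0\le f\le1$. Applying (\ref{heat}), (\ref{G1}) and (\ref{hess}) to $2f-1$ gives $2(P_1f-P_0f)\le 2k^2\gamma_2(\Delta)/\lambda$, which is the upper bound.

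For the lower bound, let $\sgn y\in\{-1,1\}^m$ be the vector of signs of $y$, and let $\Omega_i$ be its correlation matrix under $P_i$. By Sheppard's formula, $\Sigma_i=\sin(\pi\Omega_i/2)$ entrywise. As in Krivine (1979), we expand the sine. Since $\gamma_2(\Omega_i)=1$, a telescoping sum shows that entrywise powers satisfy $\gamma_2(\Omega_1^{\circ j}-\Omega_0^{\circ j})\le j\,\gamma_2(\Omega_1-\Omega_0)$. Hence
\[
\gamma_2(\Delta)\le\frac\pi2\cosh\Big(\frac\pi2\Big)\gamma_2(\Omega_1-\Omega_0)\le4\gamma_2(\Omega_1-\Omega_0).
\]
By duality there is a matrix $A$ with $|\langle A,B\rangle|\le\gamma_2(B)$ for all $B$ and $\langle A,\Omega_1-\Omega_0\rangle=\gamma_2(\Omega_1-\Omega_0)$. The function
\begin{equation}\label{signs}
f(y)=\tfrac12\big(1+(\sgn y)^TA\sgn y\big)
\end{equation}
belongs to $\V_2$, takes values in $[0,1]$, and has $P_1f-P_0f=\gamma_2(\Omega_1-\Omega_0)/2$.
\end{proof}

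\begin{remark}
For fixed $k$ and $\lambda$, a weighted sum of sign correlations is therefore as robust, up to a constant, as any procedure of order $k$. The factor $1/\lambda$ is needed. For $m=2$ and correlations $1-\lambda$ and $1-2\lambda$ we have $\gamma_2(\Delta)=\lambda$, while $d_2$ stays away from zero as $\lambda\to0$, because the two variances of $Y_1-Y_2$ are in the ratio two.
\end{remark}

\section{Margins of arbitrary order}\label{S4}

When $k$ grows, all three bounds in (\ref{hess}) matter. Define
\[
N_k(A)=\max\Big\{\|A\|_F,\ \frac{\|A\|_{2,1}}{k},\ \frac{\|A\|_{\infty\to1}}{k^2}\Big\}
\]
and the dual norm
\[
\|\Delta\|_{(k)}=\max\{\langle A,\Delta\rangle:\ A\text{ real symmetric},\ N_k(A)\le1\}.
\]
The following theorem is our main result.

\begin{theorem}\label{Tmain}
Suppose that the eigenvalues of the correlation matrices $\Sigma_0$ and $\Sigma_1$ lie in $[\lambda,1/\lambda]$. There is $c_\lambda>0$, depending only on $\lambda$, such that for all $m\ge2$ and $k\ge2$,
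\[
c_\lambda\min\{1,\|\Delta\|_{(k)}\}\ \le\ d_k\ \le\ \frac{2L(k,m)}{\lambda}\,\|\Delta\|_{(k)} .
\]
\end{theorem}

The proof is in Section \ref{A3}. The upper bound follows from Lemma \ref{Lhess}. For the lower bound we start from a maximizing matrix $A$. The quadratic form $x^TAx$ in the truncated data has bounded variance, but its range can be of order $k^2$, so it is very sensitive to outliers. We replace it by a damped version of $\exp(itx^TAx)$, which is bounded and can be approximated uniformly by polynomials of degree $O(k)$.

The factor $L$ is bounded when $k$ is bounded and when $k$ is at least a fixed multiple of $\sqrt m$. The next result, proved in Section \ref{A4}, shows that its order is optimal for every $k\ge\log m$.

\begin{theorem}\label{Tsharp}
There is an absolute constant $c>0$ such that, for all $m\ge2$ and $k\ge2$, there are correlation matrices $\Sigma_1\ne I$, arbitrarily close to $\Sigma_0=I$, with
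\[
d_k\ge c\,\sqrt{\min\{k,\log(e+m/k^2)\}}\ \|\Delta\|_{(k)} .
\]
\end{theorem}

Two consequences of Theorems \ref{Tpair} and \ref{Tmain} have no logarithmic gap. Let $\mathcal C_\lambda$ be the set of correlation matrices with eigenvalues in $[\lambda,1/\lambda]$.

\begin{corollary}\label{Cbias}
Let $0<\lambda\le1/2$. There are $c,C>0$, depending only on $\lambda$, with the following properties.
\begin{enumerate}
\item[(a)] If $k\ge\sqrt m$ and $\Sigma_0,\Sigma_1\in\mathcal C_\lambda$, then $d_k\ge c\,\TV(P_0,P_1)$.
\item[(b)] If $2\le k\le\sqrt m$ and $0<\eps\le ck^2/m$, then
\[
\frac{\eps m}{16k^2}\ \le\ \inf_T\ \sup_{\Sigma\in\mathcal C_\lambda}\ \sup_{R\in\U_\eps(\mathcal N(0,\Sigma))}\|T(R)-\Sigma\|\ \le\ C\,\frac{\eps m}{k^2},
\]
where $T$ ranges over matrix-valued functionals of order $k$, and $\|\cdot\|$ is either the Frobenius or the operator norm.
\end{enumerate}
\end{corollary}

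\begin{proof}
We have $\|A\|_{2,1}\le\sqrt m\,\|A\|_F$ and $\|A\|_{\infty\to1}\le m\|A\|_F$. Therefore
\begin{equation}\label{frob}
\min\{1,k^2/m\}\,\|\Delta\|_F\le\|\Delta\|_{(k)}\le\|\Delta\|_F .
\end{equation}
Part (a) follows by applying Theorem \ref{Tmain} with the orders $k$ and $m$.

For the upper bound in (b), let $T(R)$ be a matrix $\Sigma'\in\mathcal C_\lambda$, chosen from the margins alone, such that some member of $\U_\eps(\mathcal N(0,\Sigma'))$ has the same margins of order $k$ as $R$. By Lemma \ref{Ldual}(b), the normal laws with matrices $\Sigma$ and $\Sigma'$ satisfy $d_k\le\eps/(1-\eps)$. If $c$ is small, Theorem \ref{Tmain} and (\ref{frob}) give $\|\Sigma'-\Sigma\|_F\le C\eps m/k^2$.

For the lower bound, take $\Sigma_0=I$ and $\Delta=\rho(\one\one^T-I)$ with $\rho=\eps/(4k^2)$. Both matrices lie in $\mathcal C_{1/2}$ and $\gamma_2(\Delta)\le2\rho$, so $d_k\le\eps$ by Theorem \ref{Tpair}. By Lemma \ref{Ldual}(a), $T$ takes a common value on the two neighbourhoods. Its error for one of them is at least $\|\Delta\|_{\op}/2=(m-1)\rho/2$.
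\end{proof}

\section{Stationary fields}\label{S5}

A centred stationary normal field with unit variance is described by its spectral measure, a symmetric probability law on the frequencies. Let $\mu_0$ and $\mu_1$ be the spectral measures under the two hypotheses.

\begin{theorem}\label{Tstat}
\begin{enumerate}
\item[(a)] Consider fields on $\mathbb Z^d$ such that $\mu_0$ and $\mu_1$ both dominate $\lambda$ times the uniform law on $[-\pi,\pi)^d$, with $\lambda>0$. For every finite set of sites and every $k\ge2$,
\[
d_k\le\frac{2k^2}{\lambda}\TV(\mu_0,\mu_1).
\]
Along cubes increasing to $\mathbb Z^d$, $\gamma_2(\Delta)\to2\,\TV(\mu_0,\mu_1)$ and $\lim d_2\ge\frac14\TV(\mu_0,\mu_1)$.
\item[(b)] Consider fields on a discrete torus with $m$ sites, whose correlation matrices have eigenvalues in $[\lambda,1/\lambda]$. For $2\le k\le\sqrt m$,
\[
c\,\TV\big(\mu_0^{\otimes k^2},\mu_1^{\otimes k^2}\big)\ \le\ d_k\ \le\ C\,L(k,m)\,\TV\big(\mu_0^{\otimes k^2},\mu_1^{\otimes k^2}\big),
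\]
where $c,C>0$ depend only on $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{A5}.

\begin{remark}
Up to the stated factors, the margins of order $k$ separate two fields as well as $k^2$ frequencies drawn independently from the spectral measure. By part (a), no enlargement of the observation window lifts the breakdown point of a pairwise procedure above $8\,\TV(\mu_0,\mu_1)/\lambda$.
\end{remark}

\section{Numerical examples}\label{S6}

We first extend the model of Xu and Reid (2011) that was used by Mart\'{\i}n et al.\ (2019). Let $m\ge4$ be even, give each pair $(Y_{2i-1},Y_{2i})$ the correlation $\rho$, and give all other pairs the correlation $2\rho$. Their example is the case $m=4$. Consider testing $\rho=0$ against a value with $|\rho|\le1/(4m)$. Then
\[
\Delta=\rho\,(2\,\one\one^T-2I-\Pi),
\]
where the permutation matrix $\Pi$ exchanges the members of each pair. The eigenvalues of $\Sigma_1$ lie in $[1/2,3/2]$. Also, $\gamma_2(\Delta)\le5|\rho|$ and $m|\rho|\le\|\Delta\|_F\le2m|\rho|$. Theorems \ref{Tpair} and \ref{Tmain}, with (\ref{frob}), give
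\[
c\,k^2|\rho|\le d_k\le10\,k^2|\rho|\qquad(2\le k\le\sqrt m)
\]
for an absolute $c>0$, whereas $\TV(P_0,P_1)$ is of order $m|\rho|$. No choice of divergence, weights or estimator of order $k$ avoids the loss of a factor $m/k^2$.

The second model is the Fourier correlation distribution of Aaronson (2010). Let $m=2h$, where $h$ is a power of two, and let $U$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Take
\[
\Sigma_0=I,\qquad \Sigma_1=\begin{pmatrix}I&\rho U\\ \rho U^T&I\end{pmatrix},\qquad 0<\rho\le\tfrac12 .
\]
Every row of $\Delta$ has norm $\rho$, so $\|\Delta\|_{(k)}\le k\rho$. For $k\le\sqrt m$, the matrix $k\Delta/(m\rho)$ gives equality. The function (\ref{signs}) with $A=\Delta/(m\rho)$ takes values in $[0,1]$ and satisfies
\[
P_1f-P_0f=\frac1{\pi h}\sum_{i,j}U_{ij}\arcsin(\rho U_{ij})\ge\frac\rho\pi .
\]
For $\rho=1/2$ this gives $\eps_2^*\ge1/(1+2\pi)>0.137$. With $\eps=0.05$ and $n=600$, Lemma \ref{Ldual}(b) makes both error probabilities smaller than $0.05$, whatever the value of $m$.

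A sum of blockwise divergences behaves quite differently here. Fix a Cressie--Read function $\phi$ and $\eps>0$, and consider $\sum_{|S|=2}w_SD_\phi(R_S,(P_0)_S)$ with positive weights. At $R=P_1$, the divergences tend to zero uniformly as $m\to\infty$. When $R$ is $P_0$ contaminated by a point mass, each of them is at least $\phi(1-\eps)>0$. For large $m$, the contaminated null thus gives a larger value than the uncontaminated alternative.

Table \ref{tab} compares the two models. Its first column follows from Theorem \ref{Tmain} applied to a single block.

\begin{table}[htbp]\centering
\begin{tabular}{lccc}
\hline
 & Best single block of size $k$ & All margins of order $k$ & Whole vector\\ \hline
First model & $k|\rho|$ & $k^2|\rho|$ & $m|\rho|$\\
Second model & $k\rho/\sqrt m$ & between $k\rho$ and $Lk\rho$ & $\sqrt m\,\rho$\\ \hline
\end{tabular}
\caption{Order of the best breakdown point for $2\le k\le\sqrt m$, in the stated ranges of $\rho$. Each entry is truncated at one.}\label{tab}
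\end{table}

\section{Conclusions}\label{S7}

For normal correlation matrices with eigenvalues bounded away from zero, the robustness available from margins of fixed order is measured by the norm $\gamma_2$, and sign correlations attain it up to a constant. If the eigenvalues are also bounded above, the norms $\|\cdot\|_{(k)}$ describe the passage from pairs to the full distribution, up to the factor $L$. That passage is complete at order $\sqrt m$, and the first example shows that it may need this order.

We have not determined whether $L$ can be removed for stationary fields, since the example behind Theorem \ref{Tsharp} is not stationary. Our impossibility results concern the functional that a statistic estimates. They remain true when means and variances are unknown, whereas the tests that we construct use known means and unit variances.

\section{Appendix}

\subsection{Proof of Lemma \ref{Ldual}}\label{A1}

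In (b), $f$ exists by the definition of $d_k$. Its mean is at most $(1-\eps)P_0f+\eps$ on $\U_\eps(P_0)$ and at least $(1-\eps)P_1f$ on $\U_\eps(P_1)$. These values differ by $\eta$, so the functional $R\mapsto Rf$ does not break down. Hoeffding's inequality, with the midpoint as critical value, gives the error bound.

For (a), let $\nu$ be the standard normal law on $\R^m$ and let $p_i=dP_i/d\nu$. Let $\mathcal K$ be the closed subspace of those $h\in L^1(\nu)$ with $E_\nu[h\mid Y_S]=0$ for all $|S|\le k$. By the Hahn--Banach theorem, there is $u\in L^\infty(\nu)$ with $|u|\le1$ that annihilates $\mathcal K$ and satisfies
\[
\operatorname{dist}(p_1-p_0,\mathcal K)=P_1u-P_0u .
\]
Write $u=\sum_Su_S$ for the Hoeffding decomposition under $\nu$. Its terms are bounded and orthogonal. If $|S|>k$, then $u_S\in\mathcal K$, and so $\int u_S^2\,d\nu=\int uu_S\,d\nu=0$. Thus $u$ agrees almost everywhere with an element of $\V_k$.

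Take increasing finite product partitions of $\R^m$ into rectangles of positive measure that generate the Borel sets. Because $\nu$ is a product measure, the conditional expectations of $u$ given these partitions belong to $\V_k$. They are bounded by one \emph{everywhere} and converge to $u$ almost everywhere. Hence $P_1u-P_0u\le2d_k$.

It follows that there is $h$ with $p_1-p_0-h\in\mathcal K$ and $\int|h|\,d\nu<2\eps/(1-\eps)$. Since $\int h\,d\nu=0$, the positive and negative parts $h_\pm$ have a common mass $b<\eps/(1-\eps)$. Define laws $Q_0$ and $Q_1$ by
\[
\eps Q_0=(1-\eps)h_+\nu+\{\eps-(1-\eps)b\}\nu,\qquad \eps Q_1=(1-\eps)h_-\nu+\{\eps-(1-\eps)b\}\nu .
\]
The two contaminated laws differ by $(1-\eps)(p_1-p_0-h)\nu$, whose margins of order $k$ vanish. \qed

\subsection{Proof of Lemma \ref{Lhess}}\label{A2}

Let $\sigma^2=\lambda/2$, let $Z$ be standard normal in $\R^m$, and put $\Sm f(x)=Ef(x+\sigma Z)$. Then $\partial_j\Sm f(x)=\sigma^{-1}E[f(x+\sigma Z)Z_j]$, and both $\Sm$ and $\partial_j\Sm$ map $\V_k$ into itself. We claim that, for $f\in\V_k$ with $|f|\le1$ and every $x$,
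\begin{equation}\label{grad}
\|\nabla\Sm f(x)\|_2\le1/\sigma,\qquad \|\nabla\Sm f(x)\|_1\le k/\sigma .
\end{equation}
The first bound is Bessel's inequality. For the second, fix $a\in\{-1,1\}^m$ and set
\[
g(\vartheta)=E\Big[f(x+\sigma Z)\prod_{j=1}^m(\cos\vartheta+a_jZ_j\sin\vartheta)^2\Big].
\]
The factors of the product are independent and nonnegative, with mean one. Hence $|g|\le1$. For each summand of $f$, all but at most $k$ factors integrate to one, so $g$ is a trigonometric polynomial of degree at most $2k$. Bernstein's inequality gives $2\sigma\,a^T\nabla\Sm f(x)=g'(0)\le2k$, which proves (\ref{grad}).

Let $Y'\sim\mathcal N(0,\Sigma_s-\lambda I)$ be independent of $Z$, and put $G=\nabla\Sm f(Y'+\sigma Z)$. Then
\[
H=E\,\nabla^2\Sm\Sm f(Y'),\qquad H_{ji}=\sigma^{-1}E[G_jZ_i].
\]
Bessel's inequality gives $\|H_j\|_2^2\le\sigma^{-2}EG_j^2$. Summing over $j$ and using (\ref{grad}), we get $\|H\|_F\le\sigma^{-2}$. If $f$ has a bounded continuous gradient, Jensen's inequality gives $EG_j^2\le E[\partial_jf(Y)^2]$, and (\ref{rows}) follows.

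For $a,b\in[-1,1]^m$, the function $h=b^T\nabla\Sm f$ belongs to $\V_k$ and is bounded by $k/\sigma$. A second application of (\ref{grad}) gives
\[
|a^THb|=|E\,a^T\nabla\Sm h(Y')|\le k^2/\sigma^2 .
\]

It remains to bound $\|H\|_{2,1}$. Choose a matrix $B$ with rows of norm one such that $\|H\|_{2,1}=\langle H,B\rangle$. Since $\gamma_2(B)\le1$, (\ref{G1}) gives $\|H\|_{2,1}\le4k^2/\lambda$. On the other hand, each $\xi_j=(BZ)_j$ is standard normal, and $E(|\xi_j|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$. Therefore
\[
\sigma\|H\|_{2,1}=E\sum_jG_j\xi_j\le E\Big[u\|G\|_1+\|G\|_2\Big(\sum_j(|\xi_j|-u)_+^2\Big)^{1/2}\Big]\le\frac{uk+\sqrt m\,e^{-u^2/4}}{\sigma}.
\]
With $u^2=2\log(e+m/k^2)$, we obtain $\|H\|_{2,1}\le2k(u+1)/\lambda$. The two bounds together give $\|H\|_{2,1}\le5kL/\lambda$. \qed

\subsection{Proof of Theorem \ref{Tmain}}\label{A3}

If $f\in\V_k$ and $0\le f\le1$, Lemma \ref{Lhess} gives $N_k(H_s(2f-1))\le5L/\lambda$. The upper bound follows from (\ref{heat}). The lower bound rests on the following approximation lemma.

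\begin{lemma}\label{Lapprox}
Let $k\ge1$ and $M>0$, let $B$ be real symmetric with $\|B\|_{\op}\le1$, and put
\[
\Phi(v)=\exp\big\{k^2\big(i\,v^TBv-\|Bv\|_2^2\big)\big\},\qquad v\in\R^m .
\]
For every integer $N\ge1$ there is a complex polynomial $\Phi_N$ of degree at most $2N$ such that
\[
\sup_{\|v\|_2\le M}|\Phi(v)-\Phi_N(v)|\le e^{M^2}e^{-N/(3k)} .
\]
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_m$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_1,\dots,e_m$. Put $\alpha_j=(e_j^Tv)^2/M^2$ for $j\ge1$, and put $\alpha_0=1-\sum_{j\ge1}\alpha_j$ and $b_0=0$. On the ball, the $\alpha_j$ are nonnegative quadratic polynomials in $v$ with sum one. With $\zeta_j=1/k+kb_j^2-ikb_j$, we have
\[
\Phi(v)=e^{M^2}\exp\Big(-M^2k\sum_{j\ge0}\alpha_j\zeta_j\Big).
\]
Since $|b_j|\le1$, we have $|\zeta_j|^2\le2+3k^2b_j^2$. Hence $|\zeta_j+1|^2\le6(1+k^2b_j^2)=6k\operatorname{Re}\zeta_j$. The numbers $w_j=(\zeta_j-1)/(\zeta_j+1)$ therefore satisfy
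\[
1-|w_j|^2=\frac{4\operatorname{Re}\zeta_j}{|\zeta_j+1|^2}\ge\frac{2}{3k},\qquad\text{so that}\qquad |w_j|<r:=e^{-1/(3k)} .
\]
Consider
\[
G(z)=\exp\Big(-M^2k\sum_{j\ge0}\alpha_j\frac{r+zw_j}{r-zw_j}\Big)=\sum_{d\ge0}G_dz^d .
\]
This function is analytic on a neighbourhood of the closed unit disc. It is bounded by one on the disc, because each fraction has positive real part. Also, $\Phi(v)=e^{M^2}G(r)$.

The exponent is linear in the $\alpha_j$, and its value at $z=0$ is the constant $-M^2k$. It follows that $G_d$ is a polynomial of degree at most $d$ in the $\alpha_j$, and so of degree at most $2d$ in $v$. We use the classical summation method for bounded analytic functions (cf.\ Babenko, 1958) and set
\[
\Phi_N=e^{M^2}\sum_{d<N}(r^d-r^{2N-d})G_d .
\]
Then
\[
e^{-M^2}(\Phi-\Phi_N)=r^N\sum_{d\ge0}r^{|d-N|}G_d=\frac{r^N}{2\pi}\int_{-\pi}^{\pi}G(e^{i\vartheta})e^{-iN\vartheta}\frac{1-r^2}{|1-re^{i\vartheta}|^2}\,d\vartheta .
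\]
The Poisson kernel has mean one, so the modulus is at most $r^N$.
\end{proof}

Let $k\ge1$ be an integer and suppose that $\delta=\|\Delta\|_{(k)}>0$. Choose a real symmetric $A$ with $N_k(A)\le1$ and $\langle A,\Delta\rangle=\delta$. We extend $N_k$ to complex symmetric matrices by the same formula, and keep $\langle\cdot,\cdot\rangle$ bilinear. Multiplying by a unimodular constant and taking real parts shows that
\begin{equation}\label{pairing}
|\langle\Delta,C\rangle|\le\delta\,N_k(C)\quad\text{for every complex symmetric }C .
\end{equation}

\medskip\noindent\emph{Step 1: Weights on the coordinates.}
Let $p$ and $q$ be given by (\ref{G2}). Let $D$ be the diagonal matrix whose diagonal is the average of four probability vectors: $p$, $q$, the uniform vector and $(\|A_j\|_2/\|A\|_{2,1})_j$. Then $D$ is invertible, $\operatorname{tr}D=1$, and
\begin{equation}\label{weights}
\|D^{-1/2}AD^{-1/2}\|_{\op}\le8k^2,\qquad \|D^{-1/2}A\|_F^2=\sum_j\frac{\|A_j\|_2^2}{D_{jj}}\le4k^2 .
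\end{equation}
The matrix $A'=k^{-2}AD^{-1}A$ is positive semidefinite. By (\ref{weights}) and the Cauchy--Schwarz inequality,
\begin{gather*}
\|A'\|_F\le\operatorname{tr}A'\le4,\qquad \|A'\|_{2,1}\le\|D^{-1/2}A'\|_F\le16k,\\
\|A'\|_{\infty\to1}\le\|D^{-1/2}A'D^{-1/2}\|_{\op}\le64k^2 .
\end{gather*}
Thus $N_k(A')\le64$. Put
\[
t_0=\frac{\lambda}{1000},\qquad t=\frac{t_0}{\max\{1,\delta\}},\qquad \widetilde A=iA-tA',\qquad F(x)=\exp(t\,x^T\widetilde Ax).
\]
Since $\lambda\le1$, we have $N_k(\widetilde A)\le2$. Also $|F|\le1$, and $F(x)=\Phi(D^{1/2}x)$, where $\Phi$ is the function of Lemma \ref{Lapprox} for $B=tk^{-2}D^{-1/2}AD^{-1/2}$. By (\ref{weights}), $\|B\|_{\op}\le1$.

\medskip\noindent\emph{Step 2: The function $F$ separates the hypotheses.}
Fix an absolute constant $M$ and a smooth odd function $\tau$, with bounded second derivative, such that
\[
0\le\tau'\le1,\qquad|\tau|\le M-1,\qquad E(1-\tau'(\xi))^2\le10^{-4}\quad\text{for }\xi\sim\mathcal N(0,1).
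\]
Let $Y\sim P_s$, and define $X=\tau(Y)$ and $J=\tau'(Y)$ coordinatewise. Put $g(s)=EF(X)$. The Gaussian Poincar\'e inequality states that $\operatorname{Var}h(Y)\le\|\Sigma_s\|_{\op}E\|\nabla h(Y)\|_2^2$. Since $EX=0$, it gives
\begin{equation}\label{poinc}
E|u^TX|^2\le\frac{\|u\|_2^2}{\lambda}\quad(u\in\mathbb C^m),\qquad \operatorname{Var}(X^TAX)\le\frac4\lambda E\|AX\|_2^2\le\frac4{\lambda^2}.
\end{equation}
In particular, $E[X^TA'X]\le4/\lambda$. Comparing $F(X)$ with the constant $\exp(itE[X^TAX])$, we find
\begin{equation}\label{gzero}
|g(0)|\ge1-2t/\lambda-4t^2/\lambda\ge0.99 .
\end{equation}

We have $\nabla^2F(x)=F(x)\{2t\widetilde A+4t^2\widetilde Axx^T\widetilde A\}$. The terms of the Hessian of $F(\tau(y))$ that contain $\tau''$ lie on the diagonal, where $\Delta$ vanishes. With $W=J\circ(\widetilde AX)$ and $F=F(X)$, formula (\ref{heat}) therefore gives
\begin{equation}\label{ode}
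g'(s)=it\delta\,g(s)+it\langle\Delta,A\circ K\rangle-t^2\big\langle\Delta,A'\circ E[FJJ^T]\big\rangle+2t^2\big\langle\Delta,E[FWW^T]\big\rangle,
\end{equation}
where $K=E[F(JJ^T-\one\one^T)]$. We bound the last three terms by (\ref{pairing}).

For the first, let $K'=\operatorname{Re}(e^{i\vartheta}K)$ with $\vartheta$ arbitrary. The identity $J_iJ_j-1=(J_i-1)J_j+(J_j-1)$ expresses the entries of $K'$ as a sum of two inner products in $L^2$, and shows that $\gamma_2(K')\le0.02$. Moreover,
\[
N_k(A\circ K')\le2\gamma_2(K')N_k(A).
\]
For $\|\cdot\|_F$ and $\|\cdot\|_{2,1}$ this holds because $\gamma_2$ bounds the entries. For $\|\cdot\|_{\infty\to1}$ it follows from (\ref{G1}), since $a^T(A\circ K')b=\langle A,(ab^T)\circ K'\rangle$. Hence $|\langle\Delta,A\circ K\rangle|\le0.04\,\delta$.

For the second, $J\in[0,1]^m$ implies $N_k(A'\circ JJ^T)\le N_k(A')\le64$.

For the third, $N_k(WW^T)\le\|W\|_2^2+k^{-2}\|W\|_1^2$. By (\ref{poinc}) and Minkowski's inequality,
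\[
E\,N_k(WW^T)\le\lambda^{-1}\big(\|\widetilde A\|_F^2+k^{-2}\|\widetilde A\|_{2,1}^2\big)\le8/\lambda .
\]

Substituting in (\ref{ode}), we get
\[
|g'(s)-it\delta\,g(s)|\le t\delta\,(0.04+64t+16t/\lambda)\le0.12\,t\delta .
\]
Integrating the derivative of $e^{-it\delta s}g(s)$ gives $|g(1)-e^{it\delta}g(0)|\le0.12\,t\delta$. As $t\delta\le1$, we have $|e^{it\delta}-1|\ge0.9\,t\delta$. Together with (\ref{gzero}), this yields
\begin{equation}\label{gap}
|g(1)-g(0)|\ge\frac{t\delta}2=\frac{t_0}2\min\{1,\delta\}.
\end{equation}

\medskip\noindent\emph{Step 3: Polynomials bounded on a ball.}
Let $\Psi$ be a complex polynomial of degree at most $jk$, where $j\ge1$ is an integer, with $|\Psi|\le\beta$ on the ball of radius $M$. Put $f(y)=\Psi(D^{1/2}\tau(y))$. We claim that
\begin{equation}\label{ball}
|P_1f-P_0f|\le\frac{2j^2\beta}{\lambda}\min\{1,\delta\}.
\end{equation}
Unlike the general upper bound, this estimate has no factor $L$. As before, we may assume that $\Psi$ is real, so that $f\in\V_{jk}$. The point $v=D^{1/2}\tau(y)$ has norm at most $M-1$. Bernstein's inequality on the segments of length two centred at $v$ gives $\|\nabla\Psi(v)\|_2\le jk\beta$. Since $|\partial_if(y)|\le D_{ii}^{1/2}|\partial_i\Psi(v)|$ and $\operatorname{tr}D=1$, the Cauchy--Schwarz inequality gives
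\[
\sum_i\big(E[\partial_if(Y)^2]\big)^{1/2}\le jk\beta .
\]
Now use (\ref{rows}) for $\|H_s(f)\|_{2,1}$, and use (\ref{hess}) with order $jk$ for the other two norms. This gives $N_k(H_s(f))\le2j^2\beta/\lambda$. By (\ref{heat}), $|P_1f-P_0f|\le j^2\beta\delta/\lambda$. The same difference is at most $2\beta$, and (\ref{ball}) follows.

\medskip\noindent\emph{Step 4: Conclusion.}
By Lemma \ref{Lapprox}, for every integer $l_0\ge1$,
\[
\Phi=\Phi_{l_0k}+\sum_{l\ge l_0}\big(\Phi_{(l+1)k}-\Phi_{lk}\big)
\]
uniformly on the ball of radius $M$. The term with index $l$ has degree at most $2(l+1)k$ and is bounded by $2e^{M^2}e^{-l/3}$. Put $f(y)=\Phi_{l_0k}(D^{1/2}\tau(y))$. By (\ref{gap}) and (\ref{ball}),
\[
|P_1f-P_0f|\ge\Big(\frac{t_0}2-\frac{16e^{M^2}}\lambda\sum_{l\ge l_0}(l+1)^2e^{-l/3}\Big)\min\{1,\delta\}.
\]
Choose $l_0$, depending only on $\lambda$, so that the bracket is at least $t_0/4$ and $e^{M^2-l_0/3}\le1$. Then $|f|\le2$. The function $\{2+\operatorname{Re}(e^{i\vartheta}f)\}/4$ belongs to $\V_{2l_0k}$ and takes values in $[0,1]$. A suitable $\vartheta$ therefore gives
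\begin{equation}\label{final}
d_{2l_0k}\ge\frac{t_0}{16}\min\{1,\|\Delta\|_{(k)}\}\qquad\text{for every integer }k\ge1 .
\end{equation}

If $k\ge2l_0$, apply (\ref{final}) to $k'=\lfloor k/(2l_0)\rfloor\ge k/(4l_0)$, and use $d_k\ge d_{2l_0k'}$ and $\|\Delta\|_{(k')}\ge(k'/k)^2\|\Delta\|_{(k)}$. If $2\le k<2l_0$, Theorem \ref{Tpair} and (\ref{G1}) give $d_k\ge\gamma_2(\Delta)/8\ge\|\Delta\|_{(k)}/(16k^2)$. In both cases the constant depends only on $\lambda$. \qed

\subsection{Proof of Theorem \ref{Tsharp}}\label{A4}

If $k$ or $m/k^2$ is bounded by an absolute constant, the claim follows from Theorem \ref{Tmain} with $\lambda=1/2$. Assume therefore that both are large. Let $q$ be the largest odd integer not exceeding $k/2$, and put
\[
N=12q^2,\qquad l=\min\big\{\lfloor k/2\rfloor,\ \lfloor\log_2(m/(6k^2))\rfloor\big\}.
\]
Then $l+2^lN\le m$. Label $l$ coordinates $X_1,\dots,X_l$, and label $2^lN$ others $W_{b,j}$, with $b\in\{-1,1\}^l$ and $1\le j\le N$. For small $\eta>0$, let $\Sigma_1$ give the pair $(X_i,W_{b,j})$ the correlation $\eta b_i$, with all other correlations zero. If $A$ is symmetric and $N_k(A)\le1$, the Cauchy--Schwarz inequality in the rows indexed by $(b,j)$ gives $\langle A,\Delta\rangle\le2\eta\sqrt l\,\|A\|_{2,1}$. Hence
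\begin{equation}\label{small}
\|\Delta\|_{(k)}\le2\eta k\sqrt l .
\end{equation}

Let $p(x)=\sin(q\arcsin x)$, which is a polynomial of degree $q$ because $q$ is odd. Put
\[
V_b=\frac1N\sum_{j=1}^N\sgn W_{b,j},\qquad f=\sum_b1\{\sgn X=b\}\,p(V_b).
\]
Then $|f|\le1$ and $f\in\V_{l+q}\subseteq\V_k$. By (\ref{heat}), with expectations taken under $P_0$,
\[
\frac{d}{d\eta}P_1f\Big|_{\eta=0}=\sum_{b,i,j}b_i\,E[fX_iW_{b,j}]=\frac2\pi\,l\,N\,E[Vp(V)],
\]
where $V$ is the mean of $N$ independent symmetric signs. The bounds $|\arcsin x-x|\le|x|^3$ and $|\sin u-u|\le|u|^3/6$ give $|p(x)-qx|\le2q^3|x|^3$ on $[-1,1]$. Since $EV^2=1/N$ and $EV^4\le3/N^2$,
\[
N\,E[Vp(V)]\ge q-6q^3/N=q/2 .
\]
Applying the definition of $d_k$ to $(1+f)/2$, we get $d_k\ge\eta lq/(4\pi)$ for all small $\eta$. As $q\ge k/4$, comparison with (\ref{small}) gives $d_k\ge\sqrt l\,\|\Delta\|_{(k)}/(32\pi)$, which proves the claim. \qed

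\subsection{Proof of Theorem \ref{Tstat}}\label{A5}

Write $\mu=\mu_1-\mu_0$.

(a) For sites $x_1,\dots,x_m$ we have $\Delta_{ij}=\int\cos(\omega^T(x_i-x_j))\,d\mu(\omega)$. In $L^2(|\mu|;\R^2)$, take $u_i=(\cos\omega^Tx_i,\sin\omega^Tx_i)$ and $v_j=u_j\,d\mu/d|\mu|$. This shows that $\gamma_2(\Delta)\le2\,\TV(\mu_0,\mu_1)$.

Conversely, let $\psi$ be a real even trigonometric polynomial with $|\psi|\le1$ and Fourier coefficients $\widehat\psi$. The matrix $A_{ij}=\widehat\psi(x_i-x_j)/m$ has $\|A\|_{\op}\le1/m$, and so $\langle A,\Delta\rangle\le\gamma_2(\Delta)$. Along growing cubes, each fixed lag occurs $(1-o(1))m$ times. Hence $\langle A,\Delta\rangle\to\int\psi\,d\mu$. Since $\mu$ is symmetric, the supremum of this integral over $\psi$ is $2\,\TV(\mu_0,\mu_1)$. The eigenvalues of $\Sigma_0$ and $\Sigma_1$ are at least $\lambda$, and $d_2$ increases with the set of sites. Theorem \ref{Tpair} now gives (a).

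(b) The eigenvalues of $\Sigma_i$ are the numbers $m\mu_i(\{\omega\})$. The norm $N_k$ is invariant under translations of the torus. By averaging, we may therefore take $A$ translation invariant in the definition of $\|\Delta\|_{(k)}$. Write its eigenvalues as $\psi(\omega)/m$, and let $\|\psi\|_2^2=m^{-1}\sum_\omega\psi(\omega)^2$. Then
\[
\langle A,\Delta\rangle=\int\psi\,d\mu,\qquad \sqrt m\,\|A\|_F=\|A\|_{2,1}=\|\psi\|_2,\qquad \tfrac12\|\psi\|_\infty\le\|A\|_{\infty\to1}\le\|\psi\|_\infty .
\]
The lower bound on $\|A\|_{\infty\to1}$ comes from testing $A$ on the real and imaginary parts of a character. Put $N=k^2\le m$ and
\[
\kappa=\max\Big\{\int\psi\,d\mu:\ \|\psi\|_\infty\le N,\ \|\psi\|_2^2\le N\Big\}.
\]
The maximum is attained at an even $\psi$, so $\kappa\le\|\Delta\|_{(k)}\le2\kappa$. By Theorem \ref{Tmain} and $d_k\le1$, it suffices to show that $\TV(\mu_0^{\otimes N},\mu_1^{\otimes N})$ is of order $\min\{1,\kappa\}$.

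Let $\mu_s=\mu_0+s\mu$, and let $h$ be the indicator of the set where $\mu_1^{\otimes N}$ exceeds $\mu_0^{\otimes N}$. As $h$ is symmetric,
\[
\frac d{ds}\mu_s^{\otimes N}h=\int\psi_s\,d\mu,\qquad\psi_s(\omega)=N\big(E_s[h\mid\omega_1=\omega]-E_sh\big).
\]
Clearly $|\psi_s|\le N$. The variables $\psi_s(\omega_j)/N$ are projections of $h$ on orthogonal subspaces, so $\int\psi_s^2\,d\mu_s\le N$ and $\|\psi_s\|_2^2\le N/\lambda$. Hence the total variation distance is at most $\kappa/\sqrt\lambda$.

For the reverse bound, let $\psi$ attain $\kappa$. For small $t_1>0$, put $t=t_1/\max\{1,\kappa\}$ and $z_s=\int e^{it\psi/N}d\mu_s$. The function $\psi^2/N$, multiplied by arbitrary signs, is admissible in the definition of $\kappa$. Therefore
\[
|N(z_1-z_0)-it\kappa|\le\frac{t^2}{2}\int\frac{\psi^2}{N}\,d|\mu|\le\frac{t^2\kappa}2 .
\]
Since $|z_s-1|\le t$, it follows that
\[
N\log\frac{z_1}{z_0}=\int_0^1\frac{N(z_1-z_0)}{z_s}\,ds=it\kappa\,(1+O(t)),
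\]
with an absolute implied constant. Also, $|z_0|\ge\operatorname{Re}z_0\ge1-t^2/(2\lambda N)$. If $t_1$ is small enough in terms of $\lambda$, then $|z_0|^N\ge1/2$ and
\[
2\,\TV(\mu_0^{\otimes N},\mu_1^{\otimes N})\ge|z_1^N-z_0^N|\ge\frac{t\kappa}{4}=\frac{t_1}4\min\{1,\kappa\}.
\]
This completes the proof. \qed

\end{document}
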